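# Exact Abstraction of Paths with Passengers on Board for the Electric Autonomous Dial-A-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Electric Autonomous Dial-A-Ride Problem (E-ADARP) asks for vehicle routes that minimize a weighted sum of travel time and excess user ride time. Su, Dupin, Parragh and Puchinger proved that a fragment, which the vehicle enters and leaves empty, can be replaced by one arc without losing ride-time optimality. We remove the hypothesis that the vehicle is empty. For every path, the optimal start and end times have a closed form, and the minimum excess ride time is a convex function of one time bound per request that is only partly served. Let the path contain $n$ complete requests, $k^+$ further pickups and $k^-$ further drop-offs. For fixed capacity $C\ge2$, the worst-case number of affine pieces of this function is

$$\Theta\big(n^{\min\{k^+,\,C-2\}+\min\{k^-,\,C-2\}}\big).$$

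The fragment theorem is the case $k^+=k^-=0$. We derive an exact node-by-node labeling algorithm that needs no fragment enumeration. Its explicit extension formulas take $O(n^{C-2})$ operations, which is linear at the benchmark capacity of three. Finally, we show that constant-size labels are impossible for $C\ge3$ and that, under the Exponential Time Hypothesis, comparing labels pointwise requires an exponent linear in $C$.

## 1. Introduction

In the Dial-A-Ride Problem (DARP), vehicles carry users between given locations under time windows and maximum ride times (Cordeau and Laporte, 2003). The E-ADARP of Bongiovanni et al. (2019) adds batteries and partial recharging, and puts the total excess ride time into the objective. The cost of a route then depends on its schedule. This is an obstacle for labeling algorithms, because the best schedule of a partial route depends on how the route continues.

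Su et al. (2024) overcome the obstacle for *fragments*, the sequences of customer nodes between two consecutive moments at which the vehicle is empty. Their Theorem 1 determines the start and end times of all optimal schedules of a fragment, which can therefore be treated as an arc of constant cost. Their Theorem 2 shows that no feasible route is lost. (We use the numbering of the arXiv version.)

These results do not apply while a passenger is on board, so all fragments are enumerated before pricing. Their number can be exponential even at capacity two, since one long request may share the vehicle with any subset of $n$ successive short requests.

This paper extends the abstraction to arbitrary paths and determines its size. The contributions are the following.

- **On the structural side.** Theorem 1 gives the optimal start and end times of every path, for every objective that is monotone in the waiting times. Its main part gives matching upper and lower bounds on the number of affine functions that describe the minimum excess ride time.
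- **On the algorithmic side.** Theorems 2 and 3 and Proposition 1 give an exact labeling algorithm on the original graph, with closed-form Resource Extension Functions (REFs). Its ride-time part is independent of the recharging law.
- **On the complexity side.** Proposition 2 and Theorem 4 give lower bounds that hold for any representation of the labels. Proposition 3 shows that polylogarithmically many affine functions suffice for a partial route if a factor $1+\varepsilon$ is tolerated.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 presents the abstraction and the algorithm. Section 5 constructs the worst-case instances, and Section 6 concludes.

## 2. Literature Review

### 2.1. Related Literature of Fragments

Rist and Forbes (2021) formulate the DARP over fragments. Su et al. (2023) decompose the minimum excess ride time of an E-ADARP route over its fragments. Su et al. (2024), the work closest to ours, turn fragments into arcs and combine them with the recharging REFs of Desaulniers et al. (2016).

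The bi-objective method of Su et al. (2025) and the fragment formulations of Zhao et al. (2026) also attach ride-time costs to fragments with empty ends. Event-based models (Stallhofer and Parragh, 2025; Zhao et al., 2026) do represent loaded states, but leave the schedule to the continuous variables of a mixed-integer program.

### 2.2. Related Literature of Ride Time Minimization

For a fixed route, feasibility is a system of difference constraints (Firat and Woeginger, 2011). Minimizing ride time is a polynomially solvable timing problem of the kind surveyed by Vidal et al. (2015), and Bongiovanni et al. (2022) give a fast heuristic for it.

For partial routes, Gschwind and Irnich (2015) give exact labels for maximum ride times, with ride time in the constraints only. Rahmani et al. (2016) include ride time in the objective, but use a heuristic dominance rule. Labels with a piecewise linear cost in a single time variable go back to Ioachim et al. (1998).

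### 2.3. Conclusion and Motivation

To our knowledge, no earlier work gives exact labels for ride-time cost under ride-time limits with passengers on board, or bounds their size.

We borrow several tools. Subtracting cumulative travel times is standard (see Firat and Woeginger, 2011). Lemma 2 and the submodularity used in the appendix are standard properties of dual network problems (Murota, 2003), and we include their short proofs. The drop-off REF is a pruned Fourier–Motzkin elimination. The encoding of cliques by Sidon sets and tent functions in Theorem 4 follows Froese et al. (2025), who use it for neural networks.

## 3. Problem Description

### 3.1. Notation and Problem Statement

A *path* $P=(1,\dots,m)$ is a sequence of consecutive nodes of a route. Each node is a pickup, a drop-off, a depot or a recharging station. Node $i$ has a finite time window $[e_i,l_i]$ and a service duration $s_i$, and $t_{i,j}$ denotes travel time. Request $r$ has a pickup $p_r$, a later drop-off $d_r$ and a maximum ride time $L_r$. Depots and stations are visited only by an empty vehicle.

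We distinguish three kinds of requests.

| Set | Name | Nodes in $P$ | Size |
|---|---|---|---|
| $R$ | complete | pickup and drop-off | $n$ |
| $O$ | outgoing | pickup only | $k^+$ |
| $I$ | incoming | drop-off only | $k^-$ |

The *load* is the number of these requests on board. The integer $C\ge2$ is an upper bound on the load before and after every node, for instance the vehicle capacity. In particular $k^+,k^-\le C$. Passengers who ride through all of $P$ need not be counted, as they are affected only by its start and end times. Constants in asymptotic notation may depend on $C$.

Let $T_i$ be the service start time at node $i$. Put $o_1=0$ and $o_{i+1}=o_i+s_i+t_{i,i+1}$, and define

$$x_i=T_i-o_i,\qquad a_i=e_i-o_i,\qquad b_i=l_i-o_i,\qquad \sigma_r=L_r+s_{p_r}-(o_{d_r}-o_{p_r}).$$

Then $x_{i+1}-x_i$ is the *waiting time* between nodes $i$ and $i+1$. Recharging counts as waiting. Battery constraints are restored in Section 4.2.

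### 3.2. Objective and Constraints of a Path

The excess ride time of request $r$ is $T_{d_r}-T_{p_r}-s_{p_r}-t_{p_r,d_r}$. Its sum over $R$ is $\delta_P+\operatorname{cost}(x)$, where

$$\delta_P=\sum_{r\in R}(o_{d_r}-o_{p_r}-s_{p_r}-t_{p_r,d_r}),\qquad \operatorname{cost}(x)=\sum_{r\in R}(x_{d_r}-x_{p_r}).$$

A *schedule* is a vector $x$ satisfying

$$x_1\le\dots\le x_m,\qquad a_i\le x_i\le b_i\ \ (1\le i\le m),\qquad x_{d_r}-x_{p_r}\le\sigma_r\ \ (r\in R).\tag{1}$$

We consider only paths that have a schedule. The rest of the route benefits from late outgoing pickups and early incoming drop-offs. Accordingly, for $z=(u,v)\in\mathbb R^O\times\mathbb R^I$, a *schedule for $z$* must also satisfy

$$x_{p_j}\ge u_j\ \ (j\in O),\qquad x_{d_j}\le v_j\ \ (j\in I).\tag{2}$$

### 3.3. The Value Function

Let $V(z)$ be the minimum cost of a schedule for $z$, and let $\operatorname{dom}V$ be the set of $z$ for which one exists. This polyhedron is closed under lowering $u$ and raising $v$, so it has full dimension. As the value of a linear program in its right-hand side, $V$ is convex, continuous and piecewise affine on it.

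A *piece* of $V$ is an affine function that equals $V$ on a nonempty open subset of $\operatorname{dom}V$. On its domain, $V$ is the maximum of its pieces. If $k^+=k^-=0$, then $V$ is a single number.

## 4. Abstraction and Labeling Algorithm

We first abstract an arbitrary path, then separate recharging from ride times, and finally define the labels.

### 4.1. Abstracting Paths with Passengers on Board

One outgoing request is enough to make the cost of a path depend on its continuation.

**Example 1.** Take the path $(p_1,p_2,p_3,d_1,d_2)$ with windows $[a_i,b_i]$ equal to $[0,0]$, $[0,0]$, $[0,30]$, $[10,30]$, $[20,30]$, and with large ride-time limits for requests 1 and 2. Delaying the outgoing pickup $p_3$ keeps the other two passengers waiting. For $u\le30$,

$$V(u)=\max\{u,10\}+\max\{u,20\}=\max\{30,\ 20+u,\ 2u\}.$$

For a general path, put

$$A(z)=\max\big(\{a_i\}_{i}\cup\{u_j\}_{j\in O}\big),\qquad B(z)=\min\big(\{b_i\}_{i}\cup\{v_j\}_{j\in I}\big).$$

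**Definition 1.** A schedule $x$ for $z$ is *compact* if one of the following holds:

- $A(z)\le B(z)$ and $x_1=\dots=x_m\in[A(z),B(z)]$;
- $A(z)>B(z)$, $x_1=B(z)$ and $x_m=A(z)$.

**Theorem 1.** *Let $P$ be any path, let $z\in\operatorname{dom}V$, and put $\kappa=\min\{k^+,C-2\}+\min\{k^-,C-2\}$.*

*(a) Every schedule for $z$ can be replaced by a compact one that starts no earlier, ends no later and lengthens no waiting time. If an objective is a strictly increasing function of the waiting times, all its optimal schedules are compact.*

*(b) There is a schedule for $z$ with $x_1\ge\alpha$ and $x_m\le\omega$ if and only if*

$$\alpha\le B(z),\qquad A(z)\le\omega,\qquad\alpha\le\omega.\tag{3}$$

*In that case the minimum cost of such a schedule is still $V(z)$.*

*(c) $V$ has at most $9C^4(n+1)^\kappa$ pieces.*

*(d) For all fixed $C\ge2$ and $k^+,k^-\le C$, there are paths with at most $n$ complete requests for which $V$ has $\Omega(n^\kappa)$ pieces.*

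On a fragment, $z$ is empty and the cost is strictly increasing in every waiting time. In our coordinates, the earliest and latest schedules of Su et al. (2024) have endpoints $(\min\{A,B\},A)$ and $(B,\max\{A,B\})$. Part (a) therefore contains their Theorem 1, and part (b) gives their arc of constant cost.

**Proof of Theorem 1(a)–(c).** The first two parts rest on the following lemma.

**Lemma 1.** *Let $x$ be a schedule for $z$, and let $\alpha,\omega$ satisfy (3). Then $x'_i=\min\{\omega,\max\{\alpha,x_i\}\}$ is a schedule for $z$, and $0\le x'_j-x'_i\le x_j-x_i$ for all $i<j$.*

Every schedule for $z$ is nondecreasing, so $x_1\le B(z)$ and $x_m\ge A(z)$. Hence (3) is necessary. Applying Lemma 1 to an optimal schedule proves the rest of (b).

For (a), apply Lemma 1 with $(\alpha,\omega)=(B(z),A(z))$ if $A(z)>B(z)$, and with $\alpha=\omega=\max\{A(z),x_1\}$ otherwise. In both cases $x_1\le\alpha\le\omega\le x_m$, and $x'$ is compact. If $x$ was not compact, the total waiting time $x_m-x_1$ has strictly decreased.

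For (c), let $Y(n,k)$ be the set of vectors $y\in\mathbb Z_{\ge0}^k$ with two properties:

- the entries sum to at most $n$;
- after the $\min\{k,C-2\}$ largest entries are deleted, the others sum to at most $2$.

If $k\le C$, at most two entries remain. There are at most $\binom C2$ choices for their positions and six for their values. Thus

$$|Y(n,k)|\le3C^2(n+1)^{\min\{k,C-2\}}.\tag{4}$$

**Lemma 2.** *There is a finite family $\mathcal H$ of hyperplanes of the forms $z_j=\gamma$ and $z_j-z_\ell=\gamma$ such that every open cell of $\mathcal H$ that meets $\operatorname{dom}V$ lies in $\operatorname{dom}V$, and $V$ is affine on it. Every piece has an integer gradient, and also an integer constant if the data are integers.*

**Lemma 3.** *The gradient of every piece is $(y,-y')$ with $y\in Y(n,k^+)$ and $y'\in Y(n,k^-)$.*

Distinct pieces of a convex function have distinct gradients. Lemma 3 and (4) therefore give (c). Part (d) is proved in Section 5.2. ∎

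**Proof of Lemma 1.** The map applied to the coordinates is nondecreasing and 1-Lipschitz. This gives the stated inequalities, and with them the order and ride-time constraints. Every lower bound in (1)–(2) is at most $A(z)\le\omega$, and $x'_i\ge\min\{x_i,\omega\}$. Every upper bound is at least $B(z)\ge\alpha$, and $x'_i\le\max\{x_i,\alpha\}$. So all bounds are preserved. ∎

**Proof of Lemma 2.** A basis of (1)–(2) is a set of $m$ linearly independent constraints. Each constraint bounds one variable or the difference of two. A basis is thus a spanning tree on the nodes and an extra root, in which single-variable bounds are the edges at the root. Each coordinate of the basic solution has the form $\gamma$ or $z_j+\gamma$, where $\gamma$ is an integer combination of the data.

Substitute every basic solution into every constraint. Each resulting inequality is independent of $z$, or bounds some $z_j$ or some $z_j-z_\ell$. Let $\mathcal H$ consist of the boundary hyperplanes.

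The set of primal feasible bases is constant on each cell, and dual feasibility does not depend on $z$. The program is bounded, so at each point of $\operatorname{dom}V$ some basis is both primal and dual feasible. That basis is optimal on the whole cell containing the point, and its cost has the stated form. ∎

**Proof of Lemma 3.** The time reversal $x_i\mapsto-x_{m+1-i}$ exchanges pickups with drop-offs and $u$ with $-v$. It therefore suffices to treat $y$. This vector is integral by Lemma 2, and nonnegative because $V$ is nondecreasing in $u$. The proof has three steps.

*Step 1: the nodes moved by a delay.* Let $\Gamma$ be the countable additive group generated by all $a_i,b_i,\sigma_r$. In an open set on which $V$ equals the piece, choose $z$ such that no coordinate and no difference of two distinct coordinates lies in $\Gamma$. Let $x$ be optimal for $z$. Form a directed graph on the nodes with

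- an arc $i\to i+1$ whenever $x_i=x_{i+1}$;
- an arc $d_r\to p_r$ whenever $r\in R$ and $x_{d_r}-x_{p_r}=\sigma_r$.

If $x_{p_j}>u_j$, then $x$ stays feasible when $u_j$ increases slightly, so $y_j=0$. Call the other outgoing requests *active*. For active $j$, let $S_j$ be the set of nodes reachable from $p_j$, including $p_j$.

Every $i\in S_j$ has $x_i-u_j\in\Gamma$. By the choice of $z$, the sets $S_j$ are pairwise disjoint, and no node in them meets an upper bound $b_i$ or $v_\ell$. No arc leaves $S_j$. Raising $u_j$ and all times in $S_j$ by the same small amount therefore preserves feasibility. It follows that

$$y_j\le\Delta_j:=|\{r\in R:d_r\in S_j\}|-|\{r\in R:p_r\in S_j\}|.$$

Disjointness gives $\sum_jy_j\le n$.

*Step 2: each set occupies a seat.* Let $j$ be active and $i\ge\min S_j$. We claim that some request picked up in $S_j$ is on board just after node $i$. If $p_j\le i$, request $j$ qualifies. Otherwise, a directed path from $p_j$ to $\min S_j$ contains an arc from a node after $i$ to a node at or before $i$. This arc has the form $d_r\to p_r$, and $r$ qualifies.

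Number the active requests $1,2,\dots$ by increasing $\min S_j$. As the sets are disjoint, the load after every node of $S_j$ is at least $j$.

*Step 3: at most $C-2$ slopes are large.* If there are at most $C-2$ active requests, we are done. Otherwise take $j\ge C-1$ and a maximal run $i,i+1,\dots,i'$ of consecutive nodes in $S_j$.

Node $i$ is either $p_j$ or the head of an arc from $S_j$, and that arc does not come from $i-1$. So $i$ is a pickup, and the load before it is at most $C-1$. By Step 2, the load after $i'$ is at least $C-1$. The run thus contains at least as many pickups as drop-offs.

Summing over the runs shows that $\Delta_j$ is at most the number of outgoing pickups in $S_j$. Each of $S_1,\dots,S_{C-2}$ contains its own outgoing pickup. Hence

$$\sum_{j\ge C-1}y_j\le k^+-(C-2)\le2,$$

and $y\in Y(n,k^+)$. ∎

### 4.2. Separating Recharging from Ride Times

We assume only that the battery constraints involve the schedule through the start times and durations of the recharging operations. This covers the E-ADARP, as well as nonlinear and station-dependent recharging. The next theorem recasts Theorem 2 of Su et al. (2024) as two independent tests that do not refer to fragments.

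**Theorem 2.** *A complete route is feasible if and only if*

*(i) it is feasible when the maximum ride times are ignored, and*

*(ii) it has a schedule in the sense of (1), where the battery is ignored.*

*Its minimum total excess ride time is then $\delta_P+V$.*

**Proof of Theorem 2.** Both conditions are necessary, and $\delta_P+V$ is a lower bound, because constraints have only been dropped.

Conversely, let $\bar x$ be the times of a plan for (i), and let $x$ be optimal for (ii). Consider a maximal sequence $Q$ of consecutive customer nodes. The vehicle is empty before and after $Q$, so all requests met in $Q$ are complete in $Q$. Let $\alpha$ and $\omega$ be the values of $\bar x$ at the first and last nodes of $Q$. Since $\bar x$ respects the order and the windows, (3) holds for $Q$.

Apply Lemma 1 to the restriction of $x$ to $Q$, and substitute the result into $\bar x$. Then $Q$ starts no earlier and ends no later than before, so every recharging operation can keep its time and duration. No ride is longer than in $x$. Doing this for every $Q$ gives a feasible plan of cost at most $V$. ∎

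### 4.3. Labeling Algorithm

A *partial route* is a path that starts at a depot, so $I=\emptyset$. By Theorem 2, its label can have two separate parts.

The *conventional part* decides test (i). It records the requests visited and on board, the station visits, and time and battery resources. For linear partial recharging one may use the resources of Desaulniers et al. (2016). We use only the defining property of their dominance relation: a completion that passes (i) for the dominated label also passes (i) for the dominating one.

The *ride part* contains $\delta_P$, the offsets of the last node and of the outgoing pickups, and three further resources:

1. the number $\bar a=\max_ia_i$;
2. a vector $\beta\in\mathbb R^O$ with $\operatorname{dom}V=\{u:u\le\beta\}$;
3. a table $\mathcal T$ of affine functions with distinct gradients in $Y(n,k^+)$, which contains every piece of $V$ and whose members are at most $V$ on $\operatorname{dom}V$.

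At the origin depot, $\bar a=a_1$, $\beta$ is empty and $\mathcal T=\{0\}$. The offsets and $\delta_P$ are updated from their definitions.

To append a node with shifted window $[a,b]$, set $\bar a'=\max\{\bar a,a\}$ and discard the label if $\bar a'>b$. The remaining REFs depend on the node.

**Depot, station or pickup.** Set $\beta'_\ell=\min\{\beta_\ell,b\}$ for $\ell\in O$, and $\mathcal T'=\mathcal T$. At the pickup of a new request $j$, also set $\beta'_j=b$.

**Drop-off of request $j$, with $\sigma=\sigma_j$.** Discard the label if $\sigma<0$ or $\bar a'>\beta_j+\sigma$. Otherwise set

$$\beta'_\ell=\min\{\beta_\ell,\ b,\ \beta_j+\sigma\}\qquad(\ell\in O\setminus\{j\}).$$

Write $\zeta$ for the coordinate of $j$ and $u$ for the others, and put $\tau(u)=\max(\{\bar a'\}\cup\{u_\ell\}_\ell)$. Write each $f\in\mathcal T$ as $f^\circ(u)+q_f\zeta$. Let $\mathbf 1_j$ denote a unit vector, and call $g\in\mathcal T$ a *partner* of $f$ if $\nabla f-\nabla g$ equals $q_f\mathbf 1_j$ or $q_f(\mathbf 1_j-\mathbf 1_\ell)$ for some $\ell\ne j$. Form the following candidates:

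$$f^\circ+\max\{0,\tau-\beta_j\}\qquad\text{if }q_f=0,\tag{5}$$

$$f^\circ+q_f\tau-(q_f-1)\sigma\qquad\text{if }q_f\ge1,\tag{6}$$

$$\frac{f^\circ+(q_f-1)g^\circ}{q_f}+\tau\qquad\text{if }q_f\ge2\text{ and }g\text{ is a partner of }f.\tag{7}$$

Expanding the maxima writes each candidate as the maximum of at most $C+1$ affine functions. Among all these functions, keep those with gradient in $Y(n+1,k^+-1)$, and for each gradient keep the one with the largest constant. They form $\mathcal T'$.

**Example 2 (Example 1 continued).** Append $d_3$ with window $[25,40]$ and $\sigma=2$. Then $\tau=25$ and $\beta_3=30$. Formula (5) gives $30$, formula (6) gives $45$ and $48$, and formula (7) gives $40$. The minimum cost is $48$, attained by serving $p_3$ at time $23$.

**Theorem 3.** *These REFs discard a label exactly when the extended path has no schedule. Otherwise they produce a correct ride part. For fixed $C$, a ride part has size $O((n+1)^{C-2})$, and an extension takes $O((n+1)^{C-2})$ arithmetic operations.*

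**Proof of Theorem 3.** First ignore any new ride-time constraint. By Theorem 1(b), the new node can be served at time $\omega$ under given pickup bounds exactly when

- those bounds are at most $\beta$ and at most $\omega$, and
- $\bar a'\le\omega\le b$.

The least cost of the old complete requests is then $V$, whatever $\omega$ is. This proves correctness for depots, stations and pickups. The proof for a drop-off has three steps.

*Step 1: a formula for the new value function $V'$.* The value $V'(u)$ is the minimum of $V(u,\zeta)+\omega-\zeta$ subject to

$$(u,\zeta)\le\beta,\qquad\max\{\tau,\zeta\}\le\omega\le b,\qquad\omega-\zeta\le\sigma.$$

Indeed, any schedule yields such a pair with $\zeta=x_{p_j}$. Conversely, any such pair yields a schedule with $x_{p_j}\ge\zeta$, in which request $j$ contributes at most $\omega-\zeta$.

If $\zeta>\tau$, replacing both $\zeta$ and $\omega$ by $\tau$ is feasible and no worse. If $\zeta\le\tau$, the best choice is $\omega=\tau$. Hence, when $\tau\le b$ and $u_\ell\le\beta_\ell$ for all $\ell\neq j$,

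$$V'(u)=\min\big\{V(u,\zeta)+\tau-\zeta:\ \tau-\sigma\le\zeta\le\min\{\tau,\beta_j\}\big\},\tag{8}$$

and otherwise there is no schedule. The interval is nonempty exactly when $\sigma\ge0$ and $\tau\le\beta_j+\sigma$. This gives the discard rule and $\beta'$.

*Step 2: every candidate is at most $V'$.* Replace $V$ in (8) by $f\in\mathcal T$. The minimum is then attained at the upper endpoint if $q_f=0$, which gives (5). It is attained at the lower endpoint if $q_f\ge1$, which gives (6). For (7), replace $V$ by the convex combination $(f+(q_f-1)g)/q_f$. A partner has $q_g=0$, so $\zeta$ cancels.

*Step 3: every piece of $V'$ is generated.* Take $u$ in an open subset of $\operatorname{dom}V'$ on which $V'$ equals the given piece. Let $\mathcal H$ be the family of Lemma 2 for $V$. By avoiding finitely many hyperplanes, we may assume that the line $\zeta\mapsto(u,\zeta)$ lies in no member of $\mathcal H$ and that each of its points lies on at most one.

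Let $\zeta^*$ be the smallest minimizer in (8). Points of the line just below $\zeta^*$ belong to $\operatorname{dom}V$ and lie in one cell. Let $g$ be the piece on that cell. By continuity, $g=V$ at $(u,\zeta^*)$. There are three cases.

- If $q_g\ge1$, the objective of (8) is nondecreasing just below $\zeta^*$. So $\zeta^*=\tau-\sigma$, and (6) for $g$ equals $V'(u)$.
- If $q_g=0$ and $\zeta^*=\min\{\tau,\beta_j\}$, then (5) for $g$ equals $V'(u)$.
- If $q_g=0$ and $\zeta^*<\min\{\tau,\beta_j\}$, let $f$ be the piece just above $\zeta^*$. Optimality gives $q_f\ge1$. If $q_f=1$, then (6) for $f$ equals $V'(u)$. If $q_f\ge2$, the point $(u,\zeta^*)$ lies on exactly one member of $\mathcal H$, and $f=g$ on that hyperplane by continuity. Thus $\nabla f-\nabla g$ is a multiple of its normal, which is $\mathbf 1_j$ or $\mathbf 1_j-\mathbf 1_\ell$. The multiple is $q_f$, so $g$ is a partner of $f$ and (7) equals $V'(u)$.

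In each case, some generated affine function is at most $V'$ near $u$ and equals $V'$ at $u$. It must be the given piece. This piece survives the pruning: its gradient is admissible by Lemma 3, and its constant is the largest by Step 2.

Finally, each member of $\mathcal T$ has at most $C$ partners and generates $O(C^2)$ affine functions. Store the tables as arrays, indexed as in the count leading to (4). The size and time bounds follow. ∎

With integer data, all constants may be rounded down, since Lemma 2 shows that this changes no piece. The tables then contain only integers.

To compare labels, we return to real time. Let $\pi$ be the weighted travel time of a partial route minus the dual prices collected, and let $w_2>0$ be the weight of excess ride time. For pickup bounds $U$ and a deadline $T$ at the last node, put $u_j=U_j-o_{p_j}$ and

$$F(U,T)=\begin{cases}\pi+w_2(\delta_P+V(u))&\text{if }u\le\beta\text{ and }A(u)\le T-o_m,\\+\infty&\text{otherwise.}\end{cases}$$

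By Theorem 1(b), this is the least reduced cost, counting complete requests only, of a schedule that meets these bounds.

**Definition 2.** Consider two labels with the same last node and the same outgoing requests. Label 1 *dominates* label 2 if its conventional part dominates that of label 2 and $F_1\le F_2$ everywhere.

**Proposition 1.** *If label 1 dominates label 2, every feasible completion of label 2 is feasible for label 1 at no greater reduced cost. For fixed $C$, the condition $F_1\le F_2$ can be decided in $O((n+1)^{2(C-2)})$ operations, where $n$ is the larger number of complete requests.*

**Proof of Proposition 1.** Let $P_1,P_2$ be the partial routes, and let $P_2Q$ be a feasible route. Then $P_1Q$ passes test (i). Take an optimal schedule of $P_2Q$ for test (ii). Let $U$ be its pickup times for the outgoing requests of $P_2$, and let $T$ be its time at the last node of $P_2$.

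Since $F_1(U,T)\le F_2(U,T)<\infty$, we may replace the part on $P_2$ by a schedule of $P_1$ that attains $F_1(U,T)$. The passengers on board are picked up no earlier, so their rides do not lengthen. Theorem 2 gives the first claim.

For the test, first check that the domain of $F_2$ lies in that of $F_1$. Each is given by $O(C)$ inequalities. Then, for each member of $\mathcal T_1$, check that the corresponding affine term of $F_1$ is at most $F_2$. This is a linear program with at most $C+2$ variables and $O(|\mathcal T_2|)$ constraints. In fixed dimension, linear programs are solvable in time linear in the number of constraints (Megiddo, 1984). ∎

Extending labels node by node and discarding dominated ones therefore solves the pricing problem exactly.

## 5. Worst-Case Instances

One family of paths gives all the lower bounds.

### 5.1. Construction of the Instances

Fix integers $k,M\ge1$. The path consists of blocks of consecutive nodes, numbered from $0$. For node $i$ in block $\rho$, write $x_i=\rho M+\xi_i$. Unless stated otherwise, its window is $0\le\xi_i\le M$. The order constraints between different blocks then hold automatically.

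A request from block $\rho$ to block $\rho'$ has *lag* $\gamma$ if $\sigma_r=(\rho'-\rho)M+\gamma$. Its ride-time constraint reads $\xi_{p_r}\ge\xi_{d_r}-\gamma$. A *pinned* request has pickup window $\xi=0$ and lag $M$, so its limit is redundant.

There are $k$ *chains* of requests. Block $0$ picks up one pinned request for each chain. A *handover* of chain $j$ is a block that first picks up a new request of that chain, with lag $0$, and then drops off the previous one. It is *plain* if it has no further node. The path ends with one plain handover per chain, and the requests picked up there are outgoing.

In between we place any sequence of plain handovers and of the following gadgets, where $0\le\gamma\le M$.

- **Gadget $G(j,\gamma)$.** One block picks up a pinned request. The next is a handover of chain $j$, continued by the drop-off of the pinned request with window $[\gamma,M]$.
- **Gadget $G(j,\ell,\gamma)$, with $j\ne\ell$.** One block picks up two pinned requests. The next is a handover of chain $j$, continued by the pickup of a *link* request with lag $\gamma$ and then by the two pinned drop-offs. The third is a handover of chain $\ell$, continued by the drop-off of the link.

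The load is at most $k+3$, and at most $k+2$ if only the first gadget is used.

These paths occur in ordinary instances. Take single passengers, a large battery, and all travel times and service durations equal to $1$. Then recover $e_i,l_i,L_r$ from the formulas of Section 3.1.

Below, each $u_j$ is measured in the coordinate $\xi$ of its block, and $(\cdot)^+$ denotes the positive part.

**Lemma 4.** *We have $\operatorname{dom}V=(-\infty,M]^k$ and $V(u)=V(u^+)$. For $u\in[0,M]^k$,*

$$V(u)=\mathrm{const}+\sum_ju_j+\sum_{G(j,\gamma)}(u_j-\gamma)^++\sum_{G(j,\ell,\gamma)}\big[u_j+u_\ell+(u_\ell-u_j-\gamma)^+\big].$$

**Proof of Lemma 4.** The windows make a bound $u_j>M$ infeasible and a bound $u_j\le0$ redundant. So let $u\in[0,M]^k$. Up to an explicit constant, the cost is $\sum_{r\in R}(\xi_{d_r}-\xi_{p_r})$.

Follow chain $j$ backwards, using alternately the order within a block and a lag of $0$. This shows that every node in every handover of the chain has $\xi\ge u_j$. We obtain three lower bounds.

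- The complete requests of chain $j$ contribute at least $u_j$. The first pickup is at $0$, each handover but the last contributes a nonnegative difference, and the last drop-off is at $u_j$ or later.
- The pinned request of $G(j,\gamma)$ contributes at least $\max\{u_j,\gamma\}$.
- In $G(j,\ell,\gamma)$, the link is dropped off at $u_\ell$ or later. It is picked up at some $\xi\ge\mu:=\max\{u_j,u_\ell-\gamma\}$, and both pinned drop-offs follow that pickup. The three requests contribute at least $2\xi+u_\ell-\xi\ge\mu+u_\ell$.

One feasible schedule attains all these bounds. Put the first two nodes of each handover of chain $j$ at $u_j$. In $G(j,\gamma)$, put the pinned drop-off at $\max\{u_j,\gamma\}$. In $G(j,\ell,\gamma)$, put the link pickup and both pinned drop-offs at $\mu$, and the link drop-off at $u_\ell$. ∎

### 5.2. Lower Bounds on the Size of an Abstraction

**Proof of Theorem 1(d).** Take $k=\min\{k^+,C-2\}$ chains and $M=h+1$. Use the gadgets $G(j,1),\dots,G(j,h)$ for each chain $j$. The path has load at most $C$ and $k(2h+1)$ complete requests. By Lemma 4, $V$ has a different gradient on each of the $(h+1)^k$ open unit cubes of $[0,M]^k$. If $k=0$, this part is empty.

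Append the other $k^+-k$ outgoing pickups as separate blocks. They do not affect the cost, and they raise the load only to $k^+\le C$.

Build the same path for $k^-$, reverse it in time, and place it before the first with sufficiently early windows. The two parts do not interact, so their numbers of pieces multiply. The result has $\kappa(2h+1)$ complete requests and at least $(h+1)^\kappa$ pieces. ∎

For $C=2$, labels have constant size. From $C=3$ on, no encoding achieves this.

**Proposition 2.** *Consider a summary of a partial route from which, given only the data of a completion, the minimum excess ride time of the completed route can be recovered. Such a summary needs $\Omega(n)$ bits in the worst case. This holds already for $C=3$, one outgoing request and integer data of $O(\log n)$ bits.*

**Proof of Proposition 2.** Take one chain, $M=2h+1$, and gadgets $G(1,\gamma)$ for $\gamma$ in an $h$-element set $D\subseteq\{1,\dots,2h\}$. Then $n=2h+1$. Complete the path by dropping off the outgoing request, which has lag $0$, in a new block with window $\xi=u$, where $u\in\{0,\dots,M\}$. These completions do not depend on $D$.

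By Lemma 4, up to a constant independent of $u$, the minimum cost is

$$\min_{u\le\zeta\le M}\Big(\zeta+\sum_{\gamma\in D}(\zeta-\gamma)^++u-\zeta\Big)=u+\sum_{\gamma\in D}(u-\gamma)^+.$$

Its second differences in $u$ determine $D$. So $\binom{2h}{h}\ge2^h$ different summaries are needed. ∎

### 5.3. Lower Bound for the Dominance Test

The exponent in Proposition 1 is linear in $C$. We show that this cannot be avoided, even when both paths are given in full. We use the theorem of Chen et al. (2006): under the Exponential Time Hypothesis (ETH), no algorithm decides whether a graph on $\nu$ vertices has a $k$-clique in time $f(k)\nu^{o(k)}$, for any computable $f$.

**Theorem 4.** *Given two partial routes with the same last node and the same outgoing requests, together with $\pi_1$ and $\pi_2$, it is coNP-hard to decide whether $F_1\le F_2$. Under ETH, this cannot be decided in time $f(C)N^{o(C)}$, where $N$ is the input length.*

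**Proof of Theorem 4.** Take a graph on $\{1,\dots,\nu\}$ with edge set $E$, and let $k\le\nu$. Put $\lambda_i=2\nu i^2+i$ and $M=\lambda_\nu+1$. For $i<i'$, dividing $\lambda_{i'}-\lambda_i$ by $2\nu$ with remainder recovers $i'^2-i^2$ and $i'-i$. So these differences are pairwise distinct. Define

$$\phi(t)=(t+1)^+-2t^++(t-1)^+=\max\{0,1-|t|\},$$

$$\Psi(u)=\sum_{j=1}^k\sum_{i=1}^\nu\phi(u_j-\lambda_i)+\sum_{j<\ell}\ \sum_{\{i,i'\}\in E,\ i<i'}\phi\big(u_\ell-u_j-(\lambda_{i'}-\lambda_i)\big).$$

The maximum of $\Psi$ on $[0,M]^k$ is attained at an integer point. To see this, replace every $u_j$ by $\lfloor u_j+\theta\rfloor$, with one $\theta$ uniform in $[0,1)$. Each coordinate and each difference is rounded to its floor or ceiling and keeps its mean. As $\phi$ is affine between consecutive integers, the expected value of $\Psi$ is $\Psi(u)$.

At an integer point, every inner sum is $0$ or $1$. All $K=k+\binom k2$ of them equal $1$ exactly when $u=(\lambda_{i_1},\dots,\lambda_{i_k})$ for a clique $i_1<\dots<i_k$. Hence $\Psi\le K-1$ on $[0,M]^k$ if and only if there is no $k$-clique.

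Build two paths with $k$ chains as follows.

- For each term $\phi(u_j-\gamma)$, put $G(j,\gamma-1)$ and $G(j,\gamma+1)$ into $P_1$, and two copies of $G(j,\gamma)$ into $P_2$.
- For each term $\phi(u_\ell-u_j-\gamma)$, do the same with the gadgets $G(j,\ell,\cdot)$.

The linear terms of Lemma 4 cancel, so $V_1-V_2=\Psi+\mathrm{const}$ on $[0,M]^k$.

Let both paths end with two rounds of plain handovers. Translate them in time so that these $2k$ blocks have the same real windows, and identify the requests picked up in them. Prepend a common depot with an early window. The partial routes now have the same last node and the same outgoing requests, and $F_1,F_2$ have the same domain.

Choose $\pi_1-\pi_2$ so that $F_1-F_2=w_2(\Psi(u^+)-K+1)$ on that domain. Then $F_1\le F_2$ exactly when there is no $k$-clique. The construction has polynomial size and $C=k+3$, which proves both claims. ∎

## 6. Conclusion and Extensions

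The abstraction of fragments to arcs is the zero-dimensional case of an exact abstraction that holds for every path. Its worst-case size is $\Theta(n^\kappa)$. For forward labels, this is constant at capacity two and linear at capacity three, the value used in the type-a and type-r benchmark instances. The labels can be extended by explicit formulas, so exact pricing no longer requires the enumeration of fragments.

These results concern individual labels. They do not bound the number of labels, and we have not compared running times experimentally with fragment-based or event-based methods. The proofs also use constant travel times and recharging by empty vehicles only. Time-dependent travel and recharging with passengers on board are natural next cases.

## Appendix A. Approximate Abstraction of a Partial Route

**Proposition 3.** *Let $I=\emptyset$ and $0<\varepsilon\le1$. There are $O\big((1+\varepsilon^{-1}\log(n+1))^\kappa\big)$ affine functions whose maximum lies between $V/(1+\varepsilon)$ and $V$ on $\operatorname{dom}V$.*

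**Proof of Proposition 3.** For $y\in Y(n,k^+)$, let $\hat y$ be obtained by rounding each positive entry down to a power of $1+\varepsilon$. At most $\kappa$ entries of $y$ exceed $2$, so the number of vectors $\hat y$ is as stated. Define

$$f_{\hat y}(u)=\inf_{u'\in\operatorname{dom}V}\big(V(u')+\hat y\cdot(u-u')\big).$$

The infimum is finite, because $V\ge0$, $\hat y\ge0$ and $\operatorname{dom}V$ is bounded above. So $f_{\hat y}$ is affine and at most $V$.

Fix $u\in\operatorname{dom}V$, and let $y$ be the gradient of a piece that equals $V$ at $u$. Then $y$ is a subgradient at $u$, and $y\in Y(n,k^+)$ by Lemma 3. For $u'\in\operatorname{dom}V$, put $d^+=(u'-u)^+$ and $d^-=(u-u')^+$.

The coordinatewise maximum and minimum of schedules for $u$ and $u'$ are schedules for $u+d^+$ and $u-d^-$. Since the cost is linear,

$$V(u')\ge V(u+d^+)-V(u)+V(u-d^-)\ge y\cdot d^++V(u-d^-).$$

Using $y/(1+\varepsilon)\le\hat y\le y$ and $V\ge0$, we obtain

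$$V(u')+\hat y\cdot(u-u')\ge V(u-d^-)+\hat y\cdot d^-\ge\frac{V(u-d^-)+y\cdot d^-}{1+\varepsilon}\ge\frac{V(u)}{1+\varepsilon}.$$

Hence $f_{\hat y}(u)\ge V(u)/(1+\varepsilon)$. ∎
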